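# Reinforcement Learning with Multiple Rewards Can Adapt to Unknown Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several reward functions written for one task can speed up reinforcement learning, but they seldom agree exactly. In tabular Markov decision processes, the guarantee of Dann, Mansour and Mohri (2023) requires each reward to have an optimal policy that is nearly optimal for all the others. It also requires the discrepancy as an input. We remove both requirements. If some deterministic policy loses at most $\varepsilon$ from every state, our algorithm, without knowing $\varepsilon$, has regret $(2+\eta)T\varepsilon$ for any fixed $\eta>0$, plus gap-dependent terms polylogarithmic in $T$. Each state-action pair still benefits from its largest gap among the rewards, and the horizon factor drops from $H^5$ to $H^3$. We also prove that the constant 2 is optimal, even when $\varepsilon$ is known.

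## 1. Introduction

A task can usually be described by more than one reward. A warehouse robot might be rewarded for short delivery times, for short routes, or for avoiding congested aisles. Each description makes different mistakes easy to recognize. Dann et al. (2023) showed that an agent can exploit this: the cost of ruling out an action is governed by the reward under which the action looks worst.

The same example shows why exact agreement is too much to expect. The shortest route may save one meter by crossing the busiest aisle. A route that is nearly best by all three measures can exist even though the optimum for one measure is very poor for another. The designer is also unlikely to know how good the best compromise is, because that depends on the unknown dynamics.

The main theorem of Dann et al. (2023) for Markov decision processes (MDPs) covers neither situation. It assumes that each reward has an optimal policy whose actions have small gaps under all other rewards, and its algorithm takes a bound on those gaps as a slack parameter. The authors explain that without this slack, known arguments give an error exponential in the horizon $H$.

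We show that neither the assumption nor the parameter is needed. Our contributions are:

- For multi-armed bandits, we give an optimistic rule whose linear regret term is $(2+\eta)T\varepsilon$, where $\varepsilon$ is the loss of the best compromise action. The earlier analysis gives $4T\varepsilon$.
- For tabular MDPs with arbitrary rewards and adversarial initial states, we obtain the same linear term without knowing $\varepsilon$. The gap-dependent term has horizon factor $H^3$ in place of $H^5$. The price is one more logarithm and an additive gap-independent term $\tilde O(S^2AH^3)$.
- We prove that no guarantee of this form holds with a constant below 2, in either setting.

## 2. Related Work

The closest work is Dann et al. (2023), whose model we adopt. We compare with their theorems in Sections 4 and 5. Shang et al. (2020) study the maximum regret over several objectives in bandits, and show that the minimax excess over the best mixture of arms is of order $T^{2/3}$. Their lower bound hides the optimal value of an objective behind an expensive arm. We use that mechanism to identify the best multiplicative constant. Russo & Vannella (2024) and Chen & Zhang (2026) seek a separate good policy for each reward, which is a different goal.

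For a single reward, gap-dependent regret in MDPs was analyzed by Simchowitz & Jamieson (2019) and Dann et al. (2021). Chen et al. (2025) attain the optimal horizon factor $H^2$ up to logarithms, and Zhang et al. (2026) give variance-aware bounds for model-free learning. These last two bounds charge optimal actions the inverse of a minimum gap. Xu et al. (2021) avoid that charge, with horizon factor $H^5$, by skipping states where only one action remains. Zhang et al. (2025) repair errors in that algorithm and its analysis. We borrow the idea of skipping such states. Our last step, which applies Cauchy–Schwarz to a weighted sum of gaps, follows Chen et al. (2025).

We also use several classical devices. Learners arranged by geometrically decreasing accuracy appear in Auer (2002). Checking finer learners against coarser ones is in the spirit of Lepski's method, and Zhang et al. (2024) use such checks for unknown misspecification in linear MDPs. Distance to the vector of individually optimal values is the standard criterion of compromise programming. Multiplicative comparison of true and empirical transitions is standard since Azar et al. (2017).

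## 3. Setup and Notation

There are $m$ rewards and $A\ge2$ actions. Inequalities, maxima and minima of vectors in $\mathbb R^m$ are coordinatewise. A scalar added to a vector is added to every coordinate. The symbols $O(\cdot)$ and $\lesssim$ hide only absolute constants.

As in Dann et al. (2023), vectors are aggregated by an operator $\mathrm{op}$ that is monotone, positively homogeneous and subadditive, with $\mathrm{op}(v+c)=\mathrm{op}(v)+c$ for scalars $c$. Examples are the maximum, the mean and conditional value at risk (CVaR). Every such operator has the form
$$\mathrm{op}(v)=\max_{w\in W}w\cdot v$$
for a compact convex set $W$ of probability vectors (Artzner et al., 1999).

### 3.1. Multi-Armed Bandits with Multiple Rewards

Action $a$ returns a vector with mean $r(a)\in[0,1]^m$ and 1-sub-Gaussian coordinates, which may be dependent. Let $V^\star=\max_a r(a)$ and $\Delta(a)=V^\star-r(a)$. The regret vector is $\mathrm{Reg}(T)=\sum_{t\le T}\Delta(a_t)$.

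### 3.2. Markov Decision Processes with Multiple Rewards

The $S$ states are divided into layers $1,\dots,H$ and a terminal state $\bot$. We write $z=(x,a)$ for a nonterminal state-action pair. Rewards $r(z)\in[0,1]^m$ are known, and the transition kernel $P$ is unknown. In episode $k\le T$, an adaptive adversary picks an initial state $x_k$ in layer 1, and the agent plays a Markov policy $\pi_k$, possibly randomized.

The vector $V^\pi(x)$ lists the values of $\pi$ under the $m$ rewards. The vectors $V^\star$ and $Q^\star$ list the optimal values, with each reward optimized separately. Define
$$\Delta(z)=V^\star(x)-Q^\star(z),\qquad R^\pi(x)=V^\star(x)-V^\pi(x),\qquad \mathrm{Reg}(T)=\sum_{k=1}^T R^{\pi_k}(x_k).$$
Let $\Delta_2(x)$ be the second-smallest of the $A$ numbers $\mathrm{op}(\Delta(x,a))$.

For $\varepsilon\in[0,H]$, a deterministic policy $\pi^\circ$ is an **$\varepsilon$-compromise** if $\mathrm{op}(R^{\pi^\circ}(x))\le\varepsilon$ for all $x$. Every deterministic policy is an $H$-compromise, so this definition does not restrict the rewards.

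## 4. Multi-Reward Optimism in Multi-Armed Bandits

The bandit case shows where the constant 2 comes from. Estimating $V^\star$ accurately is too expensive, since a coordinate may be attained only by a very bad action. We therefore aim at a lower confidence bound on $V^\star$ and enlarge the exploration bonus.

> **Algorithm 1.** Set $\iota=\ln(2mAT/\delta)$ and play each action once. Afterwards, given empirical means $\hat r(a)$ and counts $n(a)$, let
> $$b(a)=\sqrt{2\iota/n(a)},\qquad \underline V=\max_a\,(\hat r(a)-b(a)),$$
> and play an action minimizing $\mathrm{op}(\underline V-\hat r(a))-3b(a)$.

**Theorem 1.** *With probability at least $1-\delta$, for all $\eta\in(0,1]$ and $\varepsilon\ge\min_a\mathrm{op}(\Delta(a))$, Algorithm 1 satisfies*
$$\mathrm{op}(\mathrm{Reg}(T))\le(2+\eta)T\varepsilon+\frac{97\iota}{\eta}\sum_{a:\ \mathrm{op}(\Delta(a))>(2+\eta)\varepsilon}\frac1{\mathrm{op}(\Delta(a))}.$$

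One copy of $\varepsilon$ bounds the distance from $V^\star$ to the target $\underline V$. The other bounds the distance from the target to the chosen action. The enlarged bonus cancels the uncertainty of the compromise action in both. Theorem 1 of Dann et al. (2023) has a logarithmic term of the same order for fixed $\eta$, and its proof gives the linear term $4T\varepsilon$.

## 5. Multi-Reward Learning in MDPs with Unknown Disagreement

We run several learners with different slacks. Fix $\eta\in(0,1]$ and $\delta\in(0,1)$, and from now on let
$$L=1+\lceil\log_2T\rceil,\qquad \iota=\ln(6mS^2ATL/\delta),\qquad \alpha=\eta/(2H).$$

**Data.** A learner keeps active sets $\mathcal A(x)$, which initially contain all actions and can only shrink. A state is *settled* if it has one active action and *open* if it has more. The terminal state counts as open. A policy is *active* if it uses only active actions.

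When the learner is *trained* on an episode, each visited pair $z$ receives a sample $(G,y)$. Here $y$ is the first open state after $z$, and $G$ is the reward vector collected from $z$ until arrival at $y$. Let $n=n(z)$ be the number of samples of $z$. The latest $\lceil n/2\rceil$ of them form its *window*. Let $\hat r(z)$ be the average of $G$ over the window and $\hat P(\cdot|z)$ the empirical law of $y$ in it. If $n=0$, set $\hat r(z)=0$ and $\hat P(\bot|z)=1$.

**Estimates.** The bonus is $b=b_1+b_2$, where
$$b_1(z)=H\sqrt{\frac{\iota}{\max\{n,\iota\}}},\qquad b_2(z)=\min\Big\{H,\frac{4HS\iota}{\alpha n}\Big\},$$
and $b_2=H$ if $n=0$. There is one exception: $b_1=0$ at settled states of layer 1.

Write $\hat J^\pi[c](x)$ for the expected sum of $c(z)$ along a path from $x$ under $\pi$ and $\hat P$. For active $\pi$, define
$$U^\pi=\hat J^\pi[b],\qquad \underline V^\pi=\hat J^\pi[\hat r-b],\qquad \underline V=\max_{\pi'\text{ active}}\underline V^{\pi'},\qquad \Psi^\pi=\mathrm{op}(\underline V-\underline V^\pi).$$
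Thus $U^\pi$ is the uncertainty of $\pi$, and $\Psi^\pi$ is its apparent regret.

**Operations.** A learner with slack $s$ has two operations.

- *Prune.* Remove an active action $a$ at an open state $x$ if $\Psi^\pi(x)>2s+3U^\pi(x)$ for every active $\pi$ with $\pi(a|x)=1$. Recompute after each removal, and stop when no removal is possible.
- *Propose.* Return an active policy $\mu$ minimizing $\Psi^\pi(x_k)-6U^\pi(x_k)$, together with $u=U^\mu(x_k)$.

Both operations reduce to convex programs over occupancy measures of $\hat P$. For the maximum and CVaR these are linear programs, so the following algorithm runs in polynomial time.

> **Algorithm 2.** Create learners $\ell=1,\dots,L$ with slacks $s_\ell=2^{1-\ell}H$. In episode $k$, observe $x_k$ and perform the following steps for $\ell=1,2,\dots$ until a policy is played.
>
> 1. If $\ell>1$, replace each $\mathcal A_\ell(x)$ by $\mathcal A_\ell(x)\cap\mathcal A_{\ell-1}(x)$. If some set is empty, play $\mu_{\ell-1}$.
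> 2. Let learner $\ell$ prune and then propose $(\mu_\ell,u_\ell)$.
> 3. If $\Psi_j^{\mu_\ell}(x_k)>48u_\ell+7\eta s_j$ for some $j<\ell$, play $\mu_{\ell-1}$.
> 4. If $u_\ell>\eta^2s_\ell$, play $\mu_\ell$ and train learner $\ell$ on the episode.
> 5. If $\ell=L$, play $\mu_L$.

Our main result is the following.

**Theorem 2.** *With probability at least $1-\delta$, for every $\varepsilon\in[0,H]$ and every $\varepsilon$-compromise $\pi^\circ$, Algorithm 2 satisfies*
$$\mathrm{op}(\mathrm{Reg}(T))\le 2\sum_{k=1}^T\mathrm{op}(R^{\pi^\circ}(x_k))+O\left(\eta T\varepsilon+\frac{1}{\eta^2}\sum_{x,a}\frac{H^3\iota L}{\max\{\varepsilon,\mathrm{op}(\Delta(x,a)),\Delta_2(x)\}}+\frac{S^2AH^3\iota L^2}{\eta}\right).$$
*If $\varepsilon$ is known, a single learner with slack $\varepsilon$ that prunes, plays its proposal and is trained in every episode satisfies the same bound, with one factor $L$ removed from each of the last two terms.*

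The first two terms total at most $(2+O(\eta))T\varepsilon$. The leading one involves only the initial states that actually occur. Disagreement at the worst state enters only through $\eta T\varepsilon$.

For comparison, Theorem 3 of Dann et al. (2023) assumes a *known* vector $\bar\varepsilon$ such that each reward $i$ has an optimal policy $\pi_i^\star$ with $\Delta(x,\pi_i^\star(x))\le\bar\varepsilon$ for all $x$. Its bound is
$$\tilde O\left(\sum_{x,a}\frac{H^5\ln(mSAT/\delta)}{\max\{\mathrm{op}(\bar\varepsilon),\mathrm{op}(\Delta(x,a)),\Delta_2(x)\}}+TH\,\mathrm{op}(\bar\varepsilon)\right).$$
This is nontrivial only if $\mathrm{op}(\bar\varepsilon)\le1$. In that case $\pi_1^\star$ is an $\varepsilon$-compromise with $\varepsilon=H\,\mathrm{op}(\bar\varepsilon)$. Theorem 2 therefore recovers their bound with $H^3$ in place of $H^5$ and without knowledge of $\bar\varepsilon$, up to the factor $L$ and the additive term. The best $\varepsilon$ can also be far smaller than $\mathrm{op}(\bar\varepsilon)$, as Section 5.1 shows.

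Two ideas drive the proof. First, a learner whose slack is too small may eliminate the compromise policy, but we never track how that error propagates through the layers. Step 3 checks its proposals against the last learner whose slack is large enough, whichever that is.

Second, two factors of $H$ can be combined into one. Up to $H$ samples from an episode end at the same open state, while we can control the gap at only one stopping time per episode. But the number of samples ending at a state is at most $H$ times the probability that it is the first open state after a uniformly random step. Stopping at that state handles both issues at once.

### 5.1. Illustrative Example and Lower Bound

Let $\mathrm{op}=\max$, $m\ge2$, $T\ge32$ and $\varepsilon=T^{-2/5}$, and let $e_l$ denote the $l$-th unit vector. We define instances $i=0,1,\dots,m$ with $H=2$. The second layer has a state $y_0$ with reward $0$ and states $y_l$ with reward $e_l$, regardless of the action. The single initial state has two actions for each $l\in[m]$:

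- The *safe action* $a_l$ gives reward $\frac12+\varepsilon e_l$ and leads to $y_0$.
- The *probe* $p_l$ gives reward $0$. It leads to $y_l$ with probability $\frac12+2\varepsilon\mathbb 1\{l=i\}$ and to $y_0$ otherwise.

In instance $i\ge1$, action $a_i$ has gap $\varepsilon$ under every reward, so it gives an $\varepsilon$-compromise. The only optimal action for reward $i$ is $p_i$, whose other gaps exceed $1/2$. The earlier MDP bound is therefore of order $T$, while Theorem 2 gives $(2+O(\eta))T^{3/5}+\tilde O(T^{2/5})$ for fixed $m$ and $\eta$.

**Theorem 3.** *For every algorithm, even one that knows this family, some instance $i\in[m]$ has*
$$\mathbb E\,\mathrm{op}(\mathrm{Reg}(T))\ge\Big(2-\frac1m-24T^{-1/10}\Big)T\varepsilon.$$
*The same holds for the bandit whose observation is the total reward of an episode.*

Here the gap-dependent and additive terms are $\tilde O(1/\varepsilon)=o(T\varepsilon)$. Taking $\delta=1/T$ shows that the 2 in Theorems 1 and 2 cannot be replaced by a smaller absolute constant. This remains true if those terms are multiplied by any polynomial in $m,S,A,H$ and $\ln T$.

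## 6. Conclusion

The benefit of multiple rewards in tabular MDPs survives arbitrary and unknown disagreement. The unavoidable cost is a factor of 2 on the loss of a compromise policy, and knowing that loss does not reduce the factor.

Theorem 2 is not shown to be tight in every respect. Its horizon factor is $H^3$, while the known lower bound has $H^2$ (Chen et al., 2025). The remark in Appendix B.1 narrows this gap when there are few rewards. We also do not know whether the extra logarithm and the additive $S^2A$ term can be removed.

## A. Proofs for Multi-Armed Bandits

**Proof of Theorem 1.** By a union bound, with probability at least $1-\delta$ we have $|\hat r(a)-r(a)|\le b(a)$ for all actions and counts. Let $a^\circ$ minimize $\mathrm{op}(\Delta(a))$. Then
$$r(a^\circ)-2b(a^\circ)\le\underline V\le V^\star.$$
After initialization, subadditivity and the selection rule give
$$\begin{aligned}
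\mathrm{op}(\Delta(a_t))&\le \mathrm{op}(V^\star-\underline V)+\mathrm{op}(\underline V-\hat r(a_t))+b(a_t)\\
&\le \varepsilon+2b(a^\circ)+\mathrm{op}(\underline V-\hat r(a^\circ))-3b(a^\circ)+4b(a_t)\\
&\le2\varepsilon+4b(a_t).
\end{aligned}$$

Suppose $\mathrm{op}(\Delta(a))>(2+\eta)\varepsilon$, and put $\sigma=\mathrm{op}(\Delta(a))-2\varepsilon\ge\eta\,\mathrm{op}(\Delta(a))/3$. By the display, $a$ is played at most $1+32\iota/\sigma^2$ times. Its total cost beyond $2\varepsilon$ per play is thus at most
$$\sigma+\frac{32\iota}{\sigma}\le\frac{97\iota}{\eta\,\mathrm{op}(\Delta(a))}.$$
Every other action costs at most $(2+\eta)\varepsilon$ per play. Summing and using subadditivity proves the claim. ∎

## B. Proofs for Markov Decision Processes

Fix $\varepsilon$ and an $\varepsilon$-compromise $\pi^\circ$. Let $\gamma=1+\eta$, so that $(1+\alpha)^H\le\gamma\le2$. Put
$$g(z)=\max\{\varepsilon,\mathrm{op}(\Delta(z)),\Delta_2(x)\},\qquad \Gamma=\sum_z\frac1{g(z)},\qquad B=\frac{S^2AH^3\iota L}{\eta}.$$
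We may assume $\Gamma<\infty$. Within episode $k$, write $\rho(\pi)=\mathrm{op}(R^\pi(x_k))$. A learner is *valid* if its slack is at least $\varepsilon$.

For a given learner, let $\mathcal K$ be the set of its training episodes. For $k\in\mathcal K$, let $n_k(z)$ be the count before episode $k$, and let $d_k(z)$ be the probability of visiting $z$ given the history at the start of the episode. With probabilities conditioned in the same way, define
$$o(z)=\sum_{k\in\mathcal K}d_k(z)\,\mathbb 1\{x\text{ is open in episode }k\},$$
$$M(x,a)=\sum_{k\in\mathcal K}\sum_{\theta=1}^H\Pr\big(\text{the first open state at a step}\ge\theta\text{ of episode }k\text{ is }x,\text{ and }a\text{ is taken there}\big).$$
Let $M(x)=\sum_aM(x,a)$. Taking $\theta$ to be the layer of $x$ shows that $o(z)\le M(z)$.

### B.1. Proof of Theorem 2

We use the lemmas of Appendix B.2 and work on the event of Lemma 1, which does not depend on $\varepsilon$ or $\pi^\circ$. Learner 1 is valid. Let $j^\star$ be the last valid learner. If $j^\star<L$, then $s_{j^\star}<2\varepsilon$.

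Whenever learner $\ell$ makes a proposal, every $j<\ell$ satisfies $u_j\le\eta^2s_j$ and $\mathcal A_\ell(x)\subseteq\mathcal A_j(x)$ for all $x$. In particular, $\mu_\ell$ is active for learner $j$.

**Accepted proposals.** Call $\mu_\ell$ *accepted* if learner $\ell$ reaches Step 4. Every policy played is an accepted proposal. We claim that an accepted proposal satisfies
$$\rho(\mu_\ell)\le2\rho(\pi^\circ)+58\eta\varepsilon+96u_\ell. \tag{1}$$
For $\ell\le j^\star$, this follows from Lemma 4(ii) and $2\gamma^2\le2+6\eta$. For $\ell>j^\star$, apply Lemma 4(ii) to learner $j^\star$ and use the test in Step 3:
$$\rho(\mu_\ell)\le2\gamma^2\rho(\pi^\circ)+2(48u_\ell+7\eta s_{j^\star})+12\eta^2s_{j^\star}.$$
Since $s_{j^\star}<2\varepsilon$, this also gives (1).

**Episodes without training.** If Step 5 applies, then $u_L\le s_L\le H/T$. Otherwise the algorithm plays $\mu_{\ell-1}$ in Step 1 or Step 3 of some learner $\ell$.

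If $\ell$ is invalid, then $s_{\ell-1}<2\varepsilon$. If $\ell$ is valid, its active sets are nonempty by Lemma 3, so Step 3 applied for some $j<\ell$. Lemma 4(i) for learner $j$ and Lemma 4(ii) for learner $\ell$ give
$$48u_\ell+7\eta s_j<4\rho(\mu_\ell)+6u_j\le32\varepsilon+48u_\ell+6\eta s_j.$$
Hence $s_{\ell-1}\le s_j<32\varepsilon/\eta$. In both cases $u_{\ell-1}\le\eta^2s_{\ell-1}\le32\eta\varepsilon$.

Let $X_\ell$ be the sum of $u_\ell$ over the $T_\ell$ training episodes of learner $\ell$. Subadditivity and (1) now yield
$$\mathrm{op}(\mathrm{Reg}(T))\le2\sum_k\mathrm{op}(R^{\pi^\circ}(x_k))+O\Big(\eta T\varepsilon+H+\sum_\ell X_\ell\Big). \tag{2}$$

**Training episodes.** Fix $\ell$, let $j=\min\{\ell,j^\star\}$, and let $M$ and $o$ refer to learner $\ell$. In a training episode of $\ell$, we have $u_j\le u_\ell+s_j$. By (1) and $\varepsilon\le s_j$, we also have $\rho(\mu_\ell)\lesssim u_\ell+s_j$.

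Every state open for $\ell$ is open for $j$. We can therefore apply Lemma 5 to learner $j$, the policy $\mu_\ell$, and the set of states in layers $\theta,\dots,H$ that are open for $\ell$. Summing over $\theta$ and over training episodes gives
$$\sum_zM(z)g(z)\lesssim H(X_\ell+T_\ell s_j). \tag{3}$$
Lemma 6, together with $o(z)\le M(z)$ and $\sqrt{M(x)}\le\sum_a\sqrt{M(x,a)}$, gives the first inequality below. Cauchy–Schwarz and (3) give the second:
$$X_\ell\lesssim H\sqrt\iota\sum_z\sqrt{M(z)}+B\lesssim\sqrt{H^3\iota\,\Gamma\,(X_\ell+T_\ell s_j)}+B. \tag{4}$$

If $\ell\le j^\star$, Step 4 ensures $T_\ell s_j\le X_\ell/\eta^2$. Solving (4) gives
$$X_\ell\lesssim H^3\iota\Gamma/\eta^2+B.$$
If $\ell>j^\star$, then $s_j<2\varepsilon$. Now (4) and the AM–GM inequality give
$$X_\ell\lesssim H^3\iota\Gamma/\eta+\eta T_\ell\varepsilon+B. \tag{5}$$
Summing over $\ell$ and substituting into (2) proves the bound for Algorithm 2.

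A single learner with slack $\varepsilon$ is valid. It satisfies (1), (3) and (4) with $s_j=\varepsilon$, and hence (5). This proves the last statement of the theorem. ∎

**Remark (few rewards).** For $v\ge0$ we have $\mathrm{op}(v)\le\sum_iv_i\,\mathrm{op}(e_i)\le m\,\mathrm{op}(v)$. Since $R^{\pi_k}(x_k)=\sum_zd_k(z)\Delta(z)$, it follows that
$$\sum_zo(z)\,\mathrm{op}(\Delta(z))\lesssim m(X_\ell+T_\ell s_j).$$
Use this together with (3), and apply Cauchy–Schwarz separately to the two sums in Lemma 6. Then $H^3\Gamma$ in Theorem 2 can be replaced by
$$\sum_z\min\Big\{\frac{H^3}{g(z)},\frac{mH^2}{\mathrm{op}(\Delta(z))}\Big\}+\sum_x\frac{H^3}{\max\{\varepsilon,\Delta_2(x)\}}.$$

### B.2. Supporting Lemmas

Fix a learner. For the $t$-th sample $(G,y)$ of $z$, let $r_t(z)$ be the mean of $G$ and $P_t(\cdot|z)$ the law of $y$, both conditional on the history up to that visit. They are determined by the active sets at that time. Let $\tilde r$ and $\tilde P$ be their averages over the current window. If $n(z)=0$, use the true one-step reward and transition. Define
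$$\xi(z)=(\tilde r+\tilde PV^\star)(z)-(\hat r+\hat PV^\star)(z),\qquad \tilde\Delta(z)=V^\star(x)-(\tilde r+\tilde PV^\star)(z).$$

**Lemma 1 (Concentration).** *With probability at least $1-\delta$, the following hold for all learners.*

- *(a) At all times, $|\xi(z)|\le H\sqrt{\iota/\max\{n(z),\iota\}}$ for all $z$.*
- *(b) At all times, for every function $f$ on states with values in $[0,H]$,*
$$\hat Pf\le(1+\alpha)\tilde Pf+b_2\qquad\text{and}\qquad\tilde Pf\le(1+\alpha)\hat Pf+b_2.$$
- *(c) For all $z$ and $k\in\mathcal K$, we have $D_k(z):=\sum_{k'\in\mathcal K,\,k'\le k}d_{k'}(z)\le5\max\{n_k(z),\iota\}$.*
- *(d) For every nonterminal $y$, we have $\sum_z\sum_tP_t(y|z)\le2M(y)+H\iota$, where $t$ ranges over all samples of $z$.*

*Proof.* Each coordinate of $G+V^\star(y)$ lies in $[0,H]$, so $|\xi|\le H$. For a fixed count $n\ge1$, the window is a fixed range of at least $n/2$ sample indices. Pad the martingale differences with zeros if these samples never occur. Azuma–Hoeffding then bounds each coordinate of $|\xi|$ by $H\sqrt{\iota/n}$, except with probability $2e^{-\iota}$. This gives (a).

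Let $I_t\in[0,1]$ be adapted with conditional means $p_t$. For every real $\lambda$, the process $\exp\big(\sum_t(\lambda I_t-(e^\lambda-1)p_t)\big)$ is a supermartingale. For $\lambda\in(0,1]$, we have $e^\lambda-1\le\lambda+\lambda^2$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. Thus, over a fixed index range, each of
$$\sum I_t\le(1+\lambda)\sum p_t+\frac\iota\lambda,\qquad \sum p_t\le(1+\lambda)\sum I_t+\frac{2\iota}\lambda \tag{6}$$
fails with probability at most $e^{-\iota}$.

For (b), apply (6) with $\lambda=\alpha$ to the indicators that the samples in a window end at $y$. Divide by the window size, multiply by $f(y)$ and sum over $y$. The resulting error is at most $4HS\iota/(\alpha n)$. An error of $H$ is trivially sufficient as well.

For (c), apply the second inequality with $\lambda=1$ to visits to $z$ in training episodes before $k$. The decision to train is made before the episode is played. This gives $D_k\le2n_k+2\iota+1$.

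For (d), let $I_k$ be $1/H$ times the sum of $P_t(y|z)$ over the $H$ samples recorded in episode $k$, and let $I_k=0$ if $k\notin\mathcal K$. For $k\in\mathcal K$, the conditional mean of $HI_k$ is
$$\sum_{h=1}^H\Pr(\text{the first open state after step }h\text{ is }y).$$
This is at most the contribution of episode $k$ to $M(y)$. Apply the first inequality of (6) with $\lambda=1$.

The total failure probability is at most $6mS^2ATLe^{-\iota}=\delta$. ∎

The remaining lemmas assume this event and concern times at which the learner's active sets are nonempty.

**Lemma 2 (Coupling).** *For active $\pi$, the chain with kernel $\tilde P$ can be realized as a subsequence of the true trajectory that includes every visit to an open state. Moreover, $\tilde\Delta\ge0$ and*
$$R^\pi(x)=\sum_a\pi(a|x)\,(\tilde\Delta+\tilde PR^\pi)(x,a). \tag{7}$$

*Proof.* Run $\pi$ in the true MDP and mark the starting state. At a marked pair $z$, draw a uniform index $t$ from its window, and mark the next state that was open when sample $t$ was recorded. If $n(z)=0$, mark the next state.

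A skipped state was settled when the sample was recorded. It is therefore settled now, with the same action. Hence the next mark has law $\tilde P(\cdot|z)$, the mean reward until that mark is $\tilde r(z)$, and no currently open state is skipped.

The strong Markov property gives the coupling and the identity $V^\pi(x)=\sum_a\pi(a|x)(\tilde r+\tilde PV^\pi)(x,a)$, which is equivalent to (7). Finally, $V^\star(x)$ is at least the expected reward up to any stopping time plus the expected value of $V^\star$ at that time. So $\tilde\Delta\ge0$. ∎

Define $c=\tilde\Delta+\xi+b$, omitting $\xi$ at settled states of layer 1. Let $C^\pi=\hat J^\pi[c]$ and $\underline C=\min_{\pi\text{ active}}C^\pi$. Lemma 1(a) gives
$$0\le\tilde\Delta+b_2\le c\le\tilde\Delta+2b_1+b_2. \tag{8}$$

Since $(\tilde\Delta+\xi)(z)=V^\star(x)-(\hat r+\hat PV^\star)(z)$, telescoping shows $C^\pi=V^\star-\underline V^\pi$, except at settled states of layer 1. There the two sides differ by a vector that is the same for all active $\pi$. Therefore, at every state,
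$$\Psi^\pi=\mathrm{op}(C^\pi-\underline C),\qquad 0\le\Psi^\pi\le\mathrm{op}(C^\pi)\le\Psi^\pi+\mathrm{op}(\underline C). \tag{9}$$

**Lemma 3 (Valid confidence bounds).** *For every active $\pi$,*
$$R^\pi\le\gamma C^\pi\qquad\text{and}\qquad C^\pi\le\gamma R^\pi+3U^\pi.$$
*The policy $\pi^\circ$ is always active for every valid learner.*

*Proof.* By (7) and Lemma 1(b),
$$R^\pi(x)\le\sum_a\pi(a|x)\big(\tilde\Delta+b_2+(1+\alpha)\hat PR^\pi\big)(x,a).$$
Unrolling at most $H$ times and using (8) gives $R^\pi\le\gamma\hat J^\pi[\tilde\Delta+b_2]\le\gamma C^\pi$.

The other inequality of Lemma 1(b) shows that $F=R^\pi+\hat J^\pi[b_2]$ satisfies
$$(1+\alpha)F(x)\ge\sum_a\pi(a|x)(\tilde\Delta+\hat PF)(x,a).$$
Unrolling gives $\hat J^\pi[\tilde\Delta]\le\gamma F$. By (8),
$$C^\pi\le\gamma R^\pi+\hat J^\pi[2b_1+(1+\gamma)b_2]\le\gamma R^\pi+3U^\pi.$$

If $\pi^\circ$ is active and $s\ge\varepsilon$, then (9) yields $\Psi^{\pi^\circ}\le2s+3U^{\pi^\circ}$. Pruning thus never removes an action of $\pi^\circ$. Step 1 does not remove one either, by induction on the learner, because the predecessor of a valid learner is valid. ∎

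**Lemma 4 (Proposals).** *Let $(\mu,u)$ be a learner's proposal. For every active $\pi$, at the state $x_k$:*

- *(i) $\Psi^\pi\le4\rho(\pi)+6u$.*
- *(ii) If the learner is valid, then $\rho(\pi)\le2\gamma^2\rho(\pi^\circ)+\gamma(\Psi^\pi-\Psi^\mu)+12u$.*

*Proof.* By (9) and Lemma 3, $\Psi^\pi\le\gamma\rho(\pi)+3U^\pi$. Combining this with $\Psi^\mu-6u\le\Psi^\pi-6U^\pi$ gives
$$\Psi^\mu+3U^\pi\le\gamma\rho(\pi)+6u. \tag{10}$$
As $\Psi^\mu\ge0$, we obtain $\Psi^\pi\le2\gamma\rho(\pi)+6u$, which proves (i).

For a valid learner, $\underline C\le C^{\pi^\circ}$. Hence (9) and Lemma 3 give
$$\rho(\pi)\le\gamma\big(\Psi^\pi+\gamma\rho(\pi^\circ)+3U^{\pi^\circ}\big).$$
Applying (10) to $\pi^\circ$ proves (ii). ∎

**Lemma 5 (Gaps at open states).** *Consider a valid learner with slack $s$ that has pruned and proposed $(\mu,u)$. Let $\pi$ be active, and let $\tau$ be the first step at which its true trajectory from $x_k$ enters a given set of nonterminal open states. Then*
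$$\mathbb E^\pi\big[g(z_\tau)\mathbb 1\{\tau\le H\}\big]\le12\,(6u+4s+\rho(\pi)).$$

*Proof.* **A scalar potential.** By (9) and the choice of $\mu$, every active $\pi'$ satisfies
$$\mathrm{op}(C^{\pi'}(x_k))-6U^{\pi'}(x_k)\ge\Psi^\mu(x_k)-6u\ge-6u.$$
The expression $w\cdot C^{\pi'}(x_k)-6U^{\pi'}(x_k)$ is affine in $w\in W$ and linear in the occupancy measure of $\pi'$ under $\hat P$. Both range over compact convex sets. By the minimax theorem, there is a single $w\in W$ for which
$$Y(x):=\max_{\pi'\text{ active}}\big(6U^{\pi'}(x)-w\cdot C^{\pi'}(x)\big)$$
satisfies $Y(x_k)\le6u$. Put $Z=Y+4s$ and $\bar Z=\min\{Z,H\}$.

**The potential bounds gaps.** Taking $\pi'=\pi^\circ$ and using Lemma 3 gives $3U^{\pi^\circ}\le Y+2s$ at every state. Hence
$$Z\ge2s\qquad\text{and}\qquad\mathrm{op}(\underline C)\le2s+3U^{\pi^\circ}\le Z.$$

Let $a$ be active at a nonterminal open state $x$. Since pruning has stopped, some active $\pi'$ with $\pi'(a|x)=1$ has $\Psi^{\pi'}(x)\le2s+3U^{\pi'}(x)$. At $x$, (9) and the definition of $Y$ give
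$$\mathrm{op}(C^{\pi'})\le2s+3U^{\pi'}+Z,\qquad 6U^{\pi'}\le Y+\mathrm{op}(C^{\pi'}).$$
Together these imply $\mathrm{op}(C^{\pi'}(x))\le3Z(x)$. Therefore
$$\mathrm{op}(\Delta(x,a))\le\mathrm{op}(R^{\pi'}(x))\le6Z(x).$$
The state has at least two active actions, so also $\Delta_2(x)\le6Z(x)$. Since $\varepsilon\le Z$ and $g\le H$, we conclude that
$$g(x,a)\le6\bar Z(x). \tag{11}$$

**The potential grows slowly.** The function $Y$ is the optimal value under $\hat P$ for the reward $6b-w\cdot c$ over active actions. By (8), this reward is at least $b_2-w\cdot\tilde\Delta$. For active $z$, Lemma 1(b) and the Bellman inequality give
$$\tilde P\bar Z(z)\le(1+\alpha)\big(\hat PZ(z)+b_2(z)\big)\le(1+\alpha)\big(Z(x)+w\cdot\tilde\Delta(z)\big).$$
Since $\tilde P\bar Z\le H$ and $\tilde\Delta\ge0$, we may replace $Z(x)$ by $\bar Z(x)$ on the right.

By (7), the nonnegative function $\Phi=\bar Z+w\cdot R^\pi$ then satisfies
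$$\sum_a\pi(a|x)\,\tilde P\Phi(x,a)\le(1+\alpha)\Phi(x).$$
By Lemma 2, the $\tilde P$-chain and the true trajectory enter the given set at the same state. Optional stopping, over at most $H$ transitions, bounds the expectation of $\Phi$ at that state, on the event $\tau\le H$, by
$$\gamma\Phi(x_k)\le2(6u+4s+\rho(\pi)).$$
Combining this with (11) proves the lemma. ∎

**Lemma 6 (Total uncertainty).** *For any learner, valid or not, the sum $X$ of $U^{\pi_k}(x_k)$ over its training episodes satisfies*
$$X\lesssim H\sqrt\iota\Big(\sum_z\sqrt{o(z)}+\sum_x\sqrt{M(x)}\Big)+B.$$

*Proof.* All sums over $k$ range over $\mathcal K$. Let $q_k(z)$ be the probability that the chain with kernel $\tilde P_k$ and policy $\pi_k$ visits $z$. Lemma 2 gives $q_k\le d_k$.

Since $U^{\pi_k}\le2H^2$, Lemma 1(b) applies to $U^{\pi_k}/(2H)$. Unrolling as in Lemma 3 yields
$$U^{\pi_k}(x_k)\le\gamma\sum_zq_k(z)\big(b_{1,k}(z)+3Hb_{2,k}(z)\big).$$

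**The second bonus.** We have $b_{2,k}\le8H^2S\iota/(\eta\max\{n_k,\iota\})$. By Lemma 1(c),
$$\sum_k\frac{d_k(z)}{\max\{n_k(z),\iota\}}\le5\sum_k\frac{d_k(z)}{\max\{D_k(z),1\}}\le5(1+\ln T).$$
These terms therefore contribute $O(B)$.

**The first bonus.** Let $\bar q(z)$ be the sum of $q_k(z)$ over episodes in which $x$ is not a settled state of layer 1. In the omitted episodes $b_{1,k}(z)=0$. The partial sums of $\bar q(z)$ are at most $D_k(z)$, so Lemma 1(c) and integral comparison give
$$\sum_kq_k(z)b_{1,k}(z)\le2H\sqrt{5\iota\,\bar q(z)}.$$
A settled state has one active action, which never changes. A state outside layer 1 can be visited only by a transition of $\tilde P_k$. Consequently,
$$\sum_z\sqrt{\bar q(z)}\le\sum_z\sqrt{o(z)}+\sum_{y\ne\bot}\sqrt{v(y)},\qquad\text{where } v(y)=\sum_k\sum_zd_k(z)\tilde P_k(y|z).$$

**Bounding $v$.** Let $v_0(y)$ collect the terms with $n_k(z)<\iota$. Lemma 1(c) gives $\sum_yv_0(y)\le5SA\iota$.

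In the other terms, sample $t$ of $z$ lies in the window only when $t\le n_k(z)<2t$. Its weight in $\tilde P_k$ is then at most $2/\max\{t,\iota\}$. By Lemma 1(c), the sum of $d_k(z)$ over episodes with $n_k(z)<2t$ is at most $10\max\{t,\iota\}$. Thus, by Lemma 1(d),
$$v(y)\le v_0(y)+20\sum_z\sum_tP_t(y|z)\le v_0(y)+40M(y)+20H\iota.$$
It follows that
$$\sum_{y\ne\bot}\sqrt{v(y)}\lesssim\sum_{y\ne\bot}\sqrt{M(y)}+S\sqrt{A\iota}+S\sqrt{H\iota}.$$
After multiplication by $H\sqrt\iota$, the last two terms are $O(B)$. ∎

### B.3. Proof of Theorem 3

Let $N_l$ count plays of $a_l$, and let $N$ count all plays of probes. Write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation in instance $i$. Choose $i\in[m]$ with $\mathbb E_0N_i\le T/m$. We may assume $\mathbb E_i\,\mathrm{op}(\mathrm{Reg}(T))\le2T\varepsilon$, since otherwise the claim holds.

A probe has gap at least $1/2$ in $m-1$ coordinates, so its average gap is at least $1/4$. The maximum coordinate of the regret is at least the average one. Hence $\mathbb E_iN\le8T\varepsilon$.

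Instances $i$ and $0$ differ only in the outcome of $p_i$, and $\mathrm{kl}(\frac12+2\varepsilon,\frac12)\le16\varepsilon^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le128T\varepsilon^3=128T^{-1/5}.$$
By Pinsker's inequality, $\mathbb E_iN_i\le T/m+8T^{9/10}$.

Under reward $i$, action $a_i$ has gap $\varepsilon$ and every other safe action has gap $2\varepsilon$. Therefore
$$\mathbb E_i\,\mathrm{op}(\mathrm{Reg}(T))\ge2\varepsilon T-2\varepsilon\,\mathbb E_iN-\varepsilon\,\mathbb E_iN_i\ge\Big(2-\frac1m-16\varepsilon-8T^{-1/10}\Big)T\varepsilon.$$
Since $\varepsilon\le T^{-1/10}$, the bound follows. The bandit has the same gaps and the same divergence, so the argument applies to it unchanged. ∎
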